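\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\dT}{\mathsf{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\title{\bf Refining Genetic Discoveries to the Resolution Limit of
Model-free Fine-mapping via A Shift Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-mapping reports small sets of correlated variants, each of which should
contain a causal variant. We determine how precise these catching sets can be
if their false discovery rate (FDR) must be at most $\alpha$ for every
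dependence of the response vector on the causal variants. For Gaussian features
in independent groups, with arbitrary correlation inside a group, the answer is
an explicit convex program. Its value $D_R$ depends on the number $R$ of loci
with signals. Up to a complexity term, a set at a detectable locus can be
reported if and only if $D_R\geq\sqrt{2\log(1/\alpha)}$. We attain this limit
with a new filter that needs one draw of group knockoffs and controls the FDR in
finite samples. It can single out variants whose conditional signal is below the
threshold of every knockoff+ filter by an unbounded factor. Under Markov or
hierarchical correlation with one causal variant per locus, $\alpha^{-1/2}$ loci
suffice to reach, to first order, the resolution of a correctly specified
parametric analysis.
\end{abstract}

\section{Introduction}

\subsection{Catching Sets That Contain Causal Variants}

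Linkage disequilibrium (LD) often makes a causal variant hard to tell from its
neighbors. The model-X knockoff filter \citep{Barber2015,Candes2018} then finds
little. The group knockoff filter \citep{Dai2016} restores power but returns
whole groups. \citet{Gu2024} proposed the feature-versus-group (FVG) filter,
which keeps a few variants from each selected group. In a study of Alzheimer's
disease it reduced the average size of these \emph{catching sets} from $9.157$
to $1.343$ and found almost as many loci.

Their guarantee, however, does not say that a catching set contains a causal
variant. Under the condition of their Theorem 1, any variant of a non-null group
counts as a true discovery. This leaves open the question behind their work. If
a catching set counts as false whenever it contains no causal variant, what is
the best possible tradeoff between power and precision, and which procedure
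attains it?

\subsection{Existing Approaches and Their Limitations}

Bayesian methods such as SuSiE \citep{Wang2020} and BLiP \citep{Spector2022}
address this stricter error, but they rely on the prior and the likelihood; see
\citet{Hutchinson2020} on the coverage of credible sets. A model-free method must
also guard against synthetic associations \citep{Dickson2010}, in which several
variants outside a set jointly imitate one inside it.

Frequentist methods test a prespecified family of sets. Some use $p$-values
\citep{Meinshausen2008,Katsevich2023,Organ2026}. KnockoffZoom \citep{Sesia2020}
controls the FDR at each resolution separately, and KeLP \citep{Gablenz2025}
controls it across resolutions. To our knowledge, none of them is known to have
optimal resolution, and no matching lower bound is available. Sharp limits for
FDR control are known for independent sequence models
\citep{Arias2017,Rabinovich2020,Abraham2024}, where localization is not at issue.
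Power analyses of model-X methods \citep{Liu2019,Ahn2022} treat individual
variables.

\subsection{Our Contribution}

Consider a locus with LD matrix $C$, at most $s$ causal variants and expected
$z$-scores $z$. Let
\[
Q(z)=z^\dT C^{-1}z,\qquad Q_s(z)=\max_{|I|\leq s}z_I^\dT C_{II}^{-1}z_I
\]
be the chi-square statistics of the full model and of the best $s$-variant
model. Suppose that $R$ of the $K$ groups carry signals. For a candidate set $S$,
define
\begin{equation}\label{intro}
D_R^2=Q(z)-\min_{z':\ z'_j=z_j\text{ for all }j\notin S}\
\max\bigl\{Q_s(z'),\ Q(z')-2\log R\bigr\}.
\end{equation}
Thus one edits the Manhattan plot inside $S$ to lower its best sparse fit, and
more loci permit less plausible edits. Our main result (Theorems \ref{thm:upper}
and \ref{thm:lower}) is that, up to an explicit complexity term, $S$ can be
reported with model-free FDR control if and only if
\begin{equation}\label{limit}
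Q(z)\geq 2\log\frac{K}{\alpha R}\qquad\text{and}\qquad
D_R^2\geq 2\log\frac1\alpha .
\end{equation}
The first condition is the familiar detection threshold. The second is the
resolution limit, and it does not involve $K$. For $R=1$, $D_R$ is the
noncentrality of the classical conditional test of $S$. For larger $R$ it
measures how much precision the loci can lend to each other.

The filter that attains \eqref{limit} replaces the knockoff swap by a translation
of the scores, corrected by a density ratio. Its estimate of the number of false
sets is related to those of \citet{Storey2002} and \citet{Luo2024}. Our lower
bound hides false sets inside the distribution of the true ones. This is a
finite-$R$, multivariate form of the non-identifiability of the null proportion
\citep{Genovese2004}. Convex separation shows that the two constructions meet.

Section \ref{Method} develops the filter. Section \ref{Optimality} gives the lower
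bound and a comparison with knockoff filters. Section \ref{LD} evaluates the limit
for particular LD structures, and Section \ref{Discussions} discusses its scope.
Proofs are in the appendices.

\section{Methodology}\label{Method}

\subsection{Problem Statement}

The rows of $\X\in\mathbb{R}^{n\times p}$ are i.i.d.\ copies of
$\mathbf X\sim\mathrm N(0,\Sigma)$, where $\Sigma\succ0$ is a known correlation
matrix. The variants are partitioned into groups $B_1,\ldots,B_K$ of size at most
$m$. The response vector $\y\in\mathbb R^n$ depends on $\X$ through an unknown set
$\cA$ of causal variants:
\begin{equation}\label{blanket}
\y\perp\X\mid\X_{\cA}.
\end{equation}
For i.i.d.\ observations, the smallest such $\cA$ consists of those $j$ for which
$X_j\perp Y\mid\mathbf X_{-j}$ fails. A procedure, possibly randomized, reports at
most one nonempty catching set in each group. Its error rate is
\[
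\mathrm{FDR}=\E\left\{\frac{\#\{\text{reported sets }S:\ S\cap\cA=\emptyset\}}
{1\vee\#\{\text{reported sets}\}}\right\}.
\]
We call it \emph{model-free} at level $\alpha\in(0,1)$ if
$\mathrm{FDR}\leq\alpha$ for every law of $\y\mid\X$ and every $\cA$ satisfying
\eqref{blanket}. The responses of different individuals may be dependent. The
swap argument for knockoffs uses only \eqref{blanket}, so the guarantees of the
group knockoff filter and of KeLP hold in this generality.

We measure power on i.i.d.\ samples from the linear model
\begin{equation}\label{linear}
Y=n^{-1/2}\mathbf X^\dT\theta+\varepsilon,\qquad \mathrm{Var}(Y)=1,
\end{equation}
with independent centered Gaussian noise $\varepsilon$. For $1\leq R\leq K$ and
$s\geq1$, let $\Theta(R,s)$ be the set of $\theta$ that are nonzero in at most $R$
groups and have at most $s$ nonzero entries per group. Precision is measured by an
arbitrary cost $c(S)$ fixed in advance, such as $|S|$ or one minus the purity
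(the smallest absolute correlation in $S$).

\subsection{Scores Under Group Knockoffs}

Let $\Gamma=\mathrm{diag}(\Gamma_1,\ldots,\Gamma_K)$ satisfy
$0\prec\Gamma\preceq\Sigma$. Draw Gaussian group knockoffs $\widetilde\X$,
independently of $\y$ given $\X$, with
$\mathrm{Cov}(\mathbf X,\widetilde{\mathbf X})=\Sigma-2\Gamma$. If the groups are
independent we take $\Gamma=\Sigma$, so that $\widetilde\X=-\X$. Define
\[
\G=\tfrac12(\X-\widetilde\X)\Gamma^{-1/2},\qquad
\xi=(\xi_1,\ldots,\xi_K)=\G^\dT\y/\|\y\|,
\]
where $\y/\|\y\|$ is a fixed unit vector if $\y=0$.

Within group $k$, let $x_j$ ($j\in B_k$) be the columns of $\Gamma_k^{1/2}$. Then
$\ip{x_j}{\xi_k}$ is the score of variant $j$. For $I\subset B_k$, let $\Pi_I$ be
the projection onto $L_I=\mathrm{span}\{x_j:j\in I\}$. Put
\[
\cM=\bigcup_{|I|\leq s}L_I,\qquad V_S=L_{B_k\setminus S}^\perp .
\]
Adding a vector of $V_S$ to $\xi_k$ changes only the scores of variants in $S$.

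The following property takes the place of the between-group coin-flipping
property of \citet{Gu2024}. Unlike that property, it is informative inside
non-null groups. It is a model-X counterpart of the whitening interpretation of
knockoffs \citep{Li2021}.

\begin{prop}\label{prop:gauss}
Under \eqref{blanket} there is a $\sigma$-field $\mathcal F$ such that, given
$\mathcal F$, the vectors $\xi_1,\ldots,\xi_K$ are independent,
$\Pi_{\cA\cap B_k}\xi_k$ is fixed, and the projection of $\xi_k$ onto
$V_{B_k\setminus\cA}$ is standard normal.
\end{prop}

Under \eqref{linear}, the \emph{effect} of group $k$ is
$\mu_k=\Gamma_k^{1/2}\theta_{B_k}$. In these coordinates
$Q_s(x)=\max_{|I|\leq s}\|\Pi_Ix\|^2$, and \eqref{intro} with $C=\Gamma_k$ becomes
\begin{equation}\label{D}
D_R(\mu,S)^2=\|\mu\|^2-\min_{w\in V_S}
\max\bigl\{Q_s(\mu+w),\ \|\mu+w\|^2-2\log R\bigr\}.
\end{equation}
The objective is convex and coercive, so the minimum is attained. Two simpler
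quantities are the distances from $\mu$ to all explanations that avoid $S$, and to
the sparse ones:
\[
d=\mathrm{dist}(\mu,L_{B_k\setminus S}),\qquad
\Delta=\min_{I\subset B_k\setminus S,\ |I|\leq s}\mathrm{dist}(\mu,L_I).
\]
Choosing $\mu+w=\Pi_{B_k\setminus S}\mu$ gives the first inequality below. The
second holds because $w$ changes no projection onto a subspace of
$L_{B_k\setminus S}$:
\begin{equation}\label{sandwich}
d\ \leq\ D_R(\mu,S)\ \leq\ \overline D_R(\mu,S):=
\min\Bigl\{\Delta,\sqrt{d^2+2\log R}\Bigr\}.
\end{equation}

\subsection{Basic Shift Filter}

A \emph{proposal rule} for group $k$ is a finite list of triples $(A_i,S_i,w_i)$,
fixed in advance. The $A_i$ are disjoint Borel sets, $S_i\subset B_k$ is nonempty,
and $w_i\in V_{S_i}$. The rule proposes $S_i$ when $\xi_k\in A_i$. One may think of
$w_i$ as flattening the peak that led to this proposal. The \emph{decoy count}
\[
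G_k=\sum_i\I(\xi_k-w_i\in A_i)\exp\bigl\{\ip{\xi_k}{w_i}-\|w_i\|^2/2\bigr\}
\]
records whether the rule would propose $S_i$ if such a peak were added to the data.

\begin{algorithm}[h]
\caption{Basic shift filter.}\label{alg:basic}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Proposal rules, a constant $b>0$ with $G_k\leq b$ for all
$k$ and all $\xi_k$, and the level $\alpha$.
\STATE Compute the number $\widehat N$ of proposals and $G_1,\ldots,G_K$.
\STATE \textbf{Output:} All proposals if $b+\sum_kG_k\leq\alpha\widehat N$, and
nothing otherwise.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:FDR}
For any proposal rules, Algorithm \ref{alg:basic} is model-free at level $\alpha$.
\end{thm}

Proposition \ref{prop:gauss} and Theorem \ref{thm:FDR} are proved in Appendix
\ref{pr:FDR}.

\subsection{Resolution-adaptive Shift Filter}\label{adaptive}

We now take the shifts from \eqref{D}. Fix a tolerance $\delta\in(0,1)$ and write
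\begin{equation}\label{constants}
u=\sqrt{2\log\frac1\alpha},\qquad \tau_R=\sqrt{2\log\frac K{\alpha R}},\qquad
t=c_0\sqrt{s\log(m\lambda)+\log\frac1\delta}.
\end{equation}
Here $c_0$ is a sufficiently large universal constant, and
$\lambda\geq\max\{2,\tau_1\}$ is the largest effect size of interest. Put $t_1=t/3$.

In each group, take a $1$-net of the ball of radius $\lambda$ in $L_I$ for every $I$
of size $\min\{s,|B_k|\}$. By the usual volume bound, these nets can be chosen with
at most $M=(3m\lambda)^s$ points in total. Given a guess $r$ of the number of
loci, construct a proposal rule as follows.
\begin{itemize}
\item[$\diamond$] \textbf{(Sets)} Keep the net points $\mu$ with
$\|\mu\|\geq\tau_r+2t_1$. For each, choose $S$ of least cost subject to
$D_r(\mu,S)\geq u+2t_1$. The whole group qualifies, because $D_r(\mu,B_k)=\|\mu\|$.
\item[$\diamond$] \textbf{(Shifts)} Let $w^*$ attain the minimum defining
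$D_r(\mu,S)$, and set $w=\{1-t_1/D_r(\mu,S)\}w^*$.
\item[$\diamond$] \textbf{(Regions)} Let
\[
A(\mu)=\Bigl\{x:\ \max_{|I|\leq2s}\|\Pi_I(x-\mu)\|\leq t_1,\quad
\ip{x-\mu}{w}\leq t_1\|w\|\Bigr\}.
\]
List the points in order of increasing cost, and remove from each region all
earlier regions.
\end{itemize}

\begin{algorithm}[h]
\caption{Resolution-adaptive shift filter.}\label{alg:full}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Scores $\xi$, the cost $c$, and $\alpha,\delta,s,\lambda$.
Set $J=1+\lceil\log_2K\rceil$.
\FOR{$r=\min\{2^j,K\}$, $j=0,\ldots,J-1$}
\STATE Run Algorithm \ref{alg:basic} at level $\alpha/J$ with the rules for $r$
and $b=M\alpha r\,e^{-t_1^2/2}$.
\ENDFOR
\STATE \textbf{Output:} In each group, a set of least cost among those output by
the runs.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Algorithm \ref{alg:full} is model-free at level $\alpha$. Suppose further that
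\eqref{linear} holds with $\theta\in\Theta(R,s)$. Consider any collection of groups
$k$, with sets $S_k\subset B_k$, such that
\[
\tau_R+t\leq\|\mu_k\|\leq\lambda\qquad\text{and}\qquad D_R(\mu_k,S_k)\geq u+t .
\]
In all but an expected number $\delta R$ of these groups, the algorithm reports a
set that contains a causal variant and has cost at most $c(S_k)$.
\end{thm}

The proof is in Appendix \ref{pr:upper}. The theorem holds for all $n$, $p$ and
$\Sigma$, and the algorithm knows neither $R$ nor the effects. The inputs $s$ and
$\lambda$ affect only its power.

\begin{rmk}
The group knockoff filter at a level $\alpha_0$ can be added as one more run. Every
group that it selects then receives a catching set, and the same proof gives
$\mathrm{FDR}\leq\alpha+\alpha_0$.
\end{rmk}

\section{Optimality of the Shift Filter}\label{Optimality}

In this section and the next, the groups are independent and share an arbitrary
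$m\times m$ correlation matrix $C\succ0$, and $\Gamma=\Sigma$. We identify each
group with $\{1,\ldots,m\}$.

\subsection{A Matching Lower Bound for All Procedures}

\begin{thm}\label{thm:lower}
Fix the parameters in \eqref{constants}, the matrix $C$, an effect $\mu\in\cM$ with
$\|\mu\|\leq\lambda$, and a family $\mathcal S$ of subsets of $\{1,\ldots,m\}$. Let
$n$ be sufficiently large. Consider a procedure for which one of the following
holds.
\begin{enumerate}
\item[(a)] It is model-free at level $\alpha$, and $D_R(\mu,S)\leq u-t$ for all
$S\in\mathcal S$.
\item[(b)] It has $\mathrm{FDR}\leq\alpha$ in all linear models \eqref{linear}, and
$\overline D_R(\mu,S)\leq u-t$ for all $S\in\mathcal S$.
\end{enumerate}
Then there are $\theta\in\Theta(R,s)$ and at least $R/2$ groups with effect $\mu$,
among which the expected number that receive a subset of a member of $\mathcal S$
is at most $\delta|\mathcal S|R$.
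\begin{enumerate}
\item[(c)] If a procedure has $\mathrm{FDR}\leq\alpha$ in all linear models and
$\|\mu\|\leq\tau_R-t$, then there are $\theta\in\Theta(R,s)$ and at least $R/2$ groups
with effect $\mu$, among which the expected number that receive any set is at most
$(\delta+2\alpha)R$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{pr:lower}. Take $\mathcal S=\{S\}$, and use the cost
$c(S')=\I(S'\not\subset S)$ in Theorem \ref{thm:upper}. The two theorems then place
the boundary for localizing $\mu$ to $S$, uniformly over $\Theta(R,s)$, at
$D_R=u\pm t$ and $\|\mu\|=\tau_R\pm t$. Hence \eqref{limit} is sharp, with its
constants, whenever
\begin{equation}\label{regime}
s\log(m\lambda)=o\{\log(1/\alpha)\},
\end{equation}
since we can then let $\delta\to0$ with $t=o(u)$. To rule out all sets of size $a$ at
once, let $\mathcal S$ consist of these sets and replace $\delta$ by $\delta m^{-a}$.

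\subsection{Comparison with Knockoff Filters}

A procedure that reports $S$ only when a valid $p$-value for $S$ is at most $\alpha$
needs $d\geq(1-o(1))u$ as $\alpha\to0$, by the Neyman--Pearson lemma. Knockoff
filters pool information across loci, but their gain is bounded.

\begin{thm}\label{thm:knockoff}
Let $R$ groups have effect $\mu\in\cM$, let the others be null, and let
$2s\alpha<1$. Take any partition of the variants in which the $R$ copies of $S$ are
blocks, any knockoffs for this partition, and any statistics with the flip-sign
property. As $n\to\infty$, the expected fraction of these copies selected at level
$\alpha$ by the knockoff+ filter, or by the corresponding layer of KeLP, is at most
\[
2\alpha+\Phi\bigl\{2d+\Phi^{-1}(2s\alpha)\bigr\}+o(1),
\]
where $\Phi$ is the standard normal distribution function.
\end{thm}

The proof is in Appendix \ref{pr:knockoff}. For fixed $s$, these filters therefore
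need $d\geq(1-o(1))u/2$, however large $R$ is. We show next that the shift filter
has no such restriction.

\section{Analysis of Particular LD Structures}\label{LD}

Throughout this section, $s=1$ and $\mu=\vartheta x_j$ with $\vartheta>0$. For a
proper subset $S\ni j$, let $\rho=\max_{i\notin S}|C_{ij}|$. Then
$\Delta^2=\vartheta^2(1-\rho^2)$.

\subsection{Naming a Single Variant}

Let $S=\{j\}$ and $v=\mathrm{Var}(X_j\mid\mathbf X_{-j})<1$, so that
$d^2=\vartheta^2v$. Lowering $z_j=\vartheta$ by $h$ in \eqref{intro} gives
\[
Q_1(z')=\max\{\rho^2\vartheta^2,(\vartheta-h)^2\},\qquad
Q(z')=\vartheta^2-2\vartheta h+h^2/v .
\]
The functions $(\vartheta-h)^2$ and $Q(z')-2\log R$ agree at
$h_0=\{2v\log R/(1-v)\}^{1/2}$. If $\vartheta v\leq h_0\leq\vartheta$, the first
decreases up to $h_0$ and the second increases after $h_0$. Therefore
\[
D_R^2=\min\bigl\{\vartheta^2(1-\rho^2),\ 2\vartheta h_0-h_0^2\bigr\}.
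\]
When $v\to0$ and $h_0=o(\vartheta)$, the second term reaches $u^2$ at
\[
d=(1+o(1))\,\frac{\log(1/\alpha)}{\sqrt{2\log R}} .
\]

For example, let $X_1=\sqrt{(1-v)/2}\,(X_2+X_3)+\sqrt v\,Z$ be causal, where
$X_2,X_3,Z$ are independent standard normal. Let $K\to\infty$ with
$R=\lceil\sqrt K\rceil$, $\log(1/\alpha)=\sqrt{\log K}$,
$\vartheta=\lambda=1/\delta=\log K$, and $v=d^2/\vartheta^2$ for a constant $d$. Then
$t=o(u)$ and $D_R^2/u^2\to d$. If $d>1$, Algorithm \ref{alg:full} with $c(S)=|S|$
names $X_1$ at all but $o(R)$ loci. If $d<1$, no model-free procedure does so
uniformly over $\Theta(R,1)$. The filters of Theorem \ref{thm:knockoff} require $d$ to
grow at least like $(\log K)^{1/4}$.

\subsection{Markov and Hierarchical LD}

Call $\Omega=C^{-1}$ \emph{diagonally dominant} if
$\Omega_{ii}\geq\sum_{l\neq i}|\Omega_{il}|$ for all $i$. This holds for every
Gaussian Markov chain. Indeed, if a variant has correlations $a$ and $a'$ with its
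neighbors, the two sides differ by $1-|a|/(1+|a|)-|a'|/(1+|a'|)>0$. It also holds
when the correlations are nonnegative and follow a dendrogram, that is,
$C_{il}\geq\min\{C_{ij},C_{jl}\}$ for all $i,j,l$ \citep{Martinez1994}.

\begin{thm}\label{thm:DD}
If $C^{-1}$ is diagonally dominant, then $D_R(\mu,S)=\overline D_R(\mu,S)$ and
$d^2\geq\Delta^2/2$. In particular, if $R\geq\alpha^{-1/2}$, then $\Delta\geq u+2t$
implies $D_R(\mu,S)\geq u+t$.
\end{thm}

The proof, in Appendix \ref{pr:DD}, uses a maximum principle. By Theorem
\ref{thm:lower}(b), the shift filter is then optimal even among procedures that are
valid only in linear models. For $R\geq\alpha^{-1/2}$, at a detectable locus it is as
precise as the LD neighborhood
\[
\bigl\{i:\ \vartheta^2(1-C_{ij}^2)<(u+2t)^2\bigr\}.
\]
The lower bound involving $\Delta$ uses only models in $\Theta(R,1)$. So knowing that
the model is linear, with one causal variant per locus, brings no first-order gain.

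The exponent $1/2$ cannot be reduced. For a stationary Markov chain and an interior
interval $S$ centered at $j$, we have $d^2=\Delta^2/(1+\rho^2)$. Thus $D_R\geq u$ if
and only if
\[
\Delta^2\geq2\max\Bigl\{\log\frac1\alpha,\ (1+\rho^2)\log\frac1{\alpha R}\Bigr\}.
\]
As $\rho\to1$, the second term is the larger one exactly when $R<\alpha^{-1/2}$.

\section{Discussions}\label{Discussions}

Group knockoffs carry enough information to certify catching sets inside their
groups, and \eqref{limit} describes how far this refinement can go. Three
qualifications apply.

First, the thresholds are sharp under \eqref{regime}. At a fixed $\alpha$ they are
located only to within $t$. The constants of Algorithm \ref{alg:full} are
conservative, and we have not studied it numerically. Minimizing the cost over all
subsets may also be expensive, although the search can be restricted to intervals
or LD neighborhoods through the choice of $c$.

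Second, the features are Gaussian, and the lower bound concerns independent groups
and large $n$. For dependent groups, Theorem \ref{thm:upper} holds with $\Gamma_k$ in
place of the LD matrix, but we do not claim that it is optimal.

Third, Theorem \ref{thm:lower}(a) uses laws under which the individuals are
exchangeable but dependent. For procedures that need to be valid only under
independent sampling, our results give the limit whenever $D_R=\overline D_R$. This
covers $R=1$ and the setting of Theorem \ref{thm:DD}. In other cases that limit is
bracketed by $D_R$ and $\overline D_R$, and we leave its value open.

\appendix

\section{Proofs of Proposition \ref{prop:gauss} and Theorem \ref{thm:FDR}}
\label{pr:FDR}

The matrix $\G$ has i.i.d.\ standard normal entries and is independent of
$\mathbb U=(\X+\widetilde\X)/2$. Let $\Pi$ be the block-diagonal projection with
blocks $\Pi_{\cA\cap B_k}$, and let $\mathcal F=\sigma(\y,\mathbb U,\G\Pi)$. Since
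$\X=\mathbb U+\G\Gamma^{1/2}$, the matrix $\X_\cA$ is a function of
$(\mathbb U,\G\Pi)$. By \eqref{blanket} and the construction of the knockoffs,
$\y\perp(\mathbb U,\G)\mid\X_\cA$. Hence $\G-\G\Pi$ is independent of $\mathcal F$.
Given $\mathcal F$, the vector $\Pi\xi$ is therefore fixed, and $\xi-\Pi\xi$ is
standard normal on the kernel of $\Pi$. This proves Proposition \ref{prop:gauss}.

Let $F_k$ indicate a false proposal in group $k$. If $S_i\cap\cA=\emptyset$, then
$w_i\in V_{B_k\setminus\cA}$. By a Gaussian change of variables, the $i$th term of
$G_k$ then has conditional mean $\Pr(\xi_k\in A_i\mid\mathcal F)$. The other terms are
nonnegative, so $\E(F_k\mid\mathcal F)\leq\E(G_k\mid\mathcal F)$.

We finish with a leave-one-out argument, as for adaptive step-up procedures
\citep{Benjamini2006}. Write $G=\sum_kG_k$ and $G_{-k}=G-G_k$. Conditional
independence and $G_k\leq b$ give, with $0/0=0$,
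\[
\E\frac{F_k}{b+G}\leq\E\frac{F_k}{b+G_{-k}}\leq\E\frac{G_k}{b+G_{-k}}
\leq\E\frac{G_k}{G}.
\]
The false discovery proportion (FDP) is at most $\alpha\sum_kF_k/(b+G)$. Summing over
$k$ gives $\mathrm{FDR}\leq\alpha$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{pr:upper}

Shrinking an optimal shift makes it robust to noise, whatever its length.

\begin{lem}\label{lem:shrink}
Let $\mu$ be any vector, let $D=D_R(\mu,S)\geq\ell>0$, and let $w^*$ attain the
minimum in \eqref{D}. Then $w=(1-\ell/D)w^*$ satisfies
\begin{align}
2\ip w\nu-(\|\mu-\nu\|-\ell)_+^2&\leq-(D-\ell)^2\quad\text{for all }\nu\in\cM,
\label{bias}\\
2\ip w\mu+2\ell\|w\|+\|w\|^2-2\log R&\leq-(D-\ell)^2.\label{weight}
\end{align}
Moreover, $D_R(\cdot,S)$ is $1$-Lipschitz.
\end{lem}

\begin{proof}
We have $Q_s(x)=\sup_{\nu\in\cM}\{2\ip x\nu-\|\nu\|^2\}$. Thus, for any $D\geq0$, the
inequality $D_R(\mu,S)\geq D$ holds exactly when some $w^*\in V_S$ satisfies
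\begin{equation}\label{equiv}
2\ip{w^*}\nu-\|\mu-\nu\|^2\leq-D^2\ \ (\nu\in\cM),\qquad
2\ip{w^*}\mu+\|w^*\|^2-2\log R\leq-D^2 .
\end{equation}
Put $a=1-\ell/D$. Maximizing over $x$ shows that both $a(x+\ell)^2-x^2$ and
$2a\ell x-a(1-a)x^2$ are at most $a\ell^2/(1-a)=a\ell D$. Multiply \eqref{equiv} by
$a$, and apply these bounds with $x=(\|\mu-\nu\|-\ell)_+$ and $x=\|w^*\|$
respectively. Since $aD^2-a\ell D=(D-\ell)^2$ and $\log R\geq0$, we obtain
\eqref{bias} and \eqref{weight}. If $\|\mu'-\mu\|\leq\ell$, these two inequalities
imply \eqref{equiv} for $(\mu',w,D-\ell)$. Hence $D_R(\mu',S)\geq D-\ell$.
\end{proof}

\noindent\textbf{(FDR control)} Consider a retained net point $\mu$ in run $r$, with
set $S$ and shift $w$. Apply Lemma \ref{lem:shrink} with $\ell=t_1$, noting that
$\{D_r(\mu,S)-t_1\}^2\geq u^2+t_1^2$. If $\xi_k-w\in A(\mu)$, then \eqref{weight} gives
\[
\ip{\xi_k}w-\|w\|^2/2\leq\ip\mu w+t_1\|w\|+\|w\|^2/2\leq\log(\alpha r)-t_1^2/2 .
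\]
So $G_k\leq b$, and each run has FDR at most $\alpha/J$ by Theorem \ref{thm:FDR}. The
final output has at least as many sets as any run, and each of its false sets comes
from some run. Its FDP is therefore at most the sum of the FDPs of the runs.

\medskip\noindent\textbf{(Decoy counts)} Now assume \eqref{linear}. A row of $\G$ and
its response are jointly Gaussian, with cross-covariance $n^{-1/2}\mu_k$ in group
$k$. In particular $\|\mu_k\|\leq\sqrt n$. Given $\y$,
\[
\xi_k=\nu_k+\zeta_k,\qquad \nu_k=n^{-1/2}\|\y\|\,\mu_k\in\cM,
\]
where $\zeta_k$ is centered Gaussian with covariance at most the identity.

Let $x=(\|\mu-\nu_k\|-t_1)_+$. We claim that, for every vector $w'$,
\begin{equation}\label{chernoff}
\E\Bigl[\I\{\xi_k-w'\in A(\mu)\}\,e^{\ip{\xi_k}{w'}-\|w'\|^2/2}\Bigm|\y\Bigr]
\leq e^{\ip{w'}{\nu_k}-x^2/2}.
\end{equation}
Let $v$ be the unit vector along $\mu-\nu_k$, or any unit vector if $x=0$. If $x>0$,
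then $v\in L_I$ for some $|I|\leq2s$, so the event implies
$\ip{\zeta_k-w'}v\geq x$. In both cases the indicator is at most
$\exp\{x\ip{\zeta_k-w'}v-x^2\}$. The bound
$\E(e^{\ip{\zeta_k}{w'+xv}}\mid\y)\leq e^{\|w'+xv\|^2/2}$ now gives \eqref{chernoff}.

Take $w'=w$. By \eqref{bias}, the right side of \eqref{chernoff} is at most
$\alpha e^{-t_1^2/2}$. In a null group, $\nu_k=0$ and $x\geq\tau_r+t_1$, so it is at
most $(\alpha r/K)e^{-t_1^2/2}$. Fix a run with $R\leq r\leq2R$. For this run,
\[
\E(b+G)\leq M\alpha(r+R+r)e^{-t_1^2/2}\leq5M\alpha Re^{-t_1^2/2}.
\]
If the run outputs nothing, then $\widehat N<J(b+G)/\alpha$. The expected number of
proposals that it discards is thus at most $5JMRe^{-t_1^2/2}$.

\medskip\noindent\textbf{(False proposals)} If $S$ contains no causal variant, then
$\ip w{\nu_k}=0$, and \eqref{bias} gives $x^2\geq u^2+t_1^2$. Apply \eqref{chernoff}
with $w'=0$. The expected number of false proposals in non-null groups, over all
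runs, is at most $JMRe^{-t_1^2/2}$.

\medskip\noindent\textbf{(Precision)} Let $(k,S_k)$ be as in the theorem, and let
$\mu$ be a net point within distance $1$ of $\mu_k$. Recall that $r\geq R$ and
$t_1\geq1$. Then $\|\mu\|\geq\tau_r+2t_1$. Also $D_r(\mu,S_k)\geq u+2t_1$, because
$D_r\geq D_R$ and $D_r$ is $1$-Lipschitz. So $\mu$ is retained, and its set costs at
most $c(S_k)$. Whenever $\xi_k\in A(\mu)$, run $r$ proposes a set of at most this cost.

We have $\|\nu_k-\mu\|\leq1+|\,\|\y\|-\sqrt n\,|$. For $a>0$, Gaussian concentration
shows that, except with probability $(m^{2s}+3)e^{-a^2/2}$,
\[
\bigl|\|\y\|-\sqrt n\bigr|\leq1+a,\qquad
\max_{|I|\leq2s}\|\Pi_I\zeta_k\|\leq\sqrt{2s}+a,\qquad
\ip{\zeta_k}w\leq a\|w\|.
\]
Choose $a$ to make this probability $\delta/2$. For large $c_0$ we have
$2+2a+\sqrt{2s}\leq t_1$, and so $\Pr\{\xi_k\notin A(\mu)\}\leq\delta/2$.

The expected number of failures is therefore at most
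$R(\delta/2+6JMe^{-t_1^2/2})$. Since $J\leq2+\lambda^2$, this is at most $\delta R$ for
large $c_0$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{pr:lower}

\subsection{Reduction to the Scores}

Write $\varphi_\nu$ for the density of a standard normal vector shifted by $\nu$, and
$\varphi=\varphi_0$. Let $\mathbb P_0$ be the law under which $\y$ is standard normal
and independent of $\X$. Then $\xi\sim\varphi$. For a density $F$ on $\mathbb R^p$,
define $d\mathbb P_F=(F/\varphi)(\xi)\,d\mathbb P_0$. Below, $n\to\infty$ with all
other parameters fixed.

\begin{lem}\label{lem:transfer}
(i) The linear model with effects $\mu_1,\ldots,\mu_K$ is within $o(1)$ of
$\mathbb P_F$ in total variation, where $F=\bigotimes_k\varphi_{\mu_k}$.

(ii) Suppose that $F/\varphi$ depends only on the projections
$\Pi_{\cA\cap B_k}\xi_k$. Then $\mathbb P_F$ is within $o(1)$ of a law that has the
prescribed distribution of $\X$ and satisfies \eqref{blanket}.
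\end{lem}

\begin{proof}
(i) Let $\boldsymbol\mu$ stack the effects, and let $\sigma^2=1-\|\boldsymbol\mu\|^2/n$.
The log-likelihood ratio with respect to $\mathbb P_0$ is
\[
-\frac n2\log\sigma^2-\frac{\|\y-n^{-1/2}\G\boldsymbol\mu\|^2}{2\sigma^2}
+\frac{\|\y\|^2}2=\ip{\boldsymbol\mu}\xi-\frac{\|\boldsymbol\mu\|^2}2+o_{\mathbb P_0}(1),
\]
by the law of large numbers. Both likelihood ratios have mean one, and the law of
$(F/\varphi)(\xi)$ does not depend on $n$. Scheff\'e's argument gives convergence in
$L^1$.

(ii) Let $O$ have orthonormal columns spanning $\bigoplus_kL_{\cA\cap B_k}$, and write
$(F/\varphi)(\xi)=\Lambda(O^\dT\xi)$. The matrix $\mathbb H=\G O$ is a function of
$\X_\cA$. Under $\mathbb P_0$, the vector
$\xi'=(\mathbb H^\dT\mathbb H)^{-1/2}\mathbb H^\dT\y$ is standard normal given $\X$.
Hence $\Lambda(\xi')\,d\mathbb P_0$ preserves the law of $\X$ and satisfies
\eqref{blanket}. The vectors $\xi'$ and $O^\dT\xi$ are both standard normal, and their
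difference tends to zero in probability. Approximating $\Lambda$ in $L^1(\varphi)$ by
bounded Lipschitz functions gives $\E_0|\Lambda(\xi')-\Lambda(O^\dT\xi)|\to0$.
\end{proof}

We use the lemma for finitely many $F$, so all $o(1)$ terms are uniform over
procedures. Put $t_0=\sqrt{2\log(5/\delta)}$ and $\epsilon=e^{-t_0^2/2}=\delta/5$. Let
$0\leq\psi\leq1$ and $a=\|\mu-\nu\|$. Splitting according to whether
$\ip{\mu-\nu}{x-\mu}\leq t_0a$ gives
\begin{equation}\label{change}
\int\psi\varphi_\mu\leq\frac\epsilon2+e^{t_0a+a^2/2}\int\psi\varphi_\nu
=\frac\epsilon2+\epsilon\,e^{(a+t_0)^2/2}\int\psi\varphi_\nu .
\end{equation}

For every $I$ with $|I|\leq s$, take a $1$-net of the ball of radius $2\lambda$ in
$L_I$. Their union $\mathcal N$ has $M'\leq(10m\lambda)^s$ points. For large $c_0$,
\begin{equation}\label{tlarge}
t\geq2t_0+1+\sqrt{2\log(2M')}.
\end{equation}
For parts (a) and (b), use the following prior. Groups $k>R$ are null. Each group
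$k\leq R$ is independently \emph{marked} with probability $1/2$. A marked group has
effect $\mu$, and an unmarked group has an effect drawn uniformly from $\mathcal N$. The
limiting density of the score of each of these $R$ groups is
\[
f=\frac12\varphi_\mu+\frac1{2M'}\sum_{\nu\in\mathcal N}\varphi_\nu .
\]

Fix $S\in\mathcal S$. Take the $\mathbb P_0$-conditional probability, given $\xi$, that
group $k$ receives a subset of $S$. Integrate the other groups' scores against $f$ (for
indices up to $R$) or $\varphi$ (for the rest), and average over $k\leq R$. This defines
a function $\psi:\mathbb R^m\to[0,1]$. We shall prove that
\begin{equation}\label{goal}
\int\psi\varphi_\mu\leq4\epsilon+o(1).
\end{equation}
Given \eqref{goal}, the prior expected number of marked groups that receive a subset
of a member of $\mathcal S$ is at most $\delta|\mathcal S|R/2$ for large $n$. At least
$R/2$ groups are marked with probability at least $1/2$. Some such configuration
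therefore has the asserted property.

We use one more fact. If $\cA\subset B_1\cup\cdots\cup B_R$, every set reported in
another group is false. The FDP is then at least $1/R$ times the number of false sets
in the first $R$ groups. Hence
\begin{equation}\label{count}
\E\,\#\{\text{false sets in the first $R$ groups}\}\leq\alpha R .
\end{equation}

\subsection{Part (a)}

Let $P$ be the projection onto the span of $\{x_j:j\notin S\}$, and let $P^\perp$ be
the projection onto $V_S$. Put
\[
\gamma=\alpha e^{t_0d+t_0^2/2},\qquad \eta=\gamma e^{d^2/2}.
\]
We hide a mass $\eta$ of synthetic effects $P\mu$ under $f$. Precisely, we claim that
there is a set $T$, membership in which depends only on $Px$, such that
\begin{equation}\label{hide}
\int_{T^c}\varphi_\mu\leq\frac\epsilon2,\qquad
\int_T(\eta\varphi_{P\mu}-f)_+\leq\frac1R .
\end{equation}
If $\eta R\leq1$, take $T=\mathbb R^m$. Otherwise let $\varrho^2=2\log(\eta R)$ and
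\begin{align*}
\mathcal C&=\{x:f(x)<\eta\varphi_{P\mu}(x)\},\\
\mathcal B&=\{P\mu+h+q:\ h=Ph,\ \|h\|\leq t_0,\ q\in V_S,\ \|q\|\leq\varrho\}.
\end{align*}
The ratio $f/\varphi_{P\mu}$ is a positive combination of exponentials of linear
functions. So $\mathcal C$ is open and convex.

\medskip\noindent\textbf{($\mathcal B$ and $\mathcal C$ are disjoint)} Put
$D=D_R(\mu,S)$ and
\[
H=-2\log(2M'\gamma)=u^2-2t_0d-t_0^2-2\log(2M').
\]
Since $d\leq D$ and $u\geq D+t$, inequality \eqref{tlarge} gives
\begin{equation}\label{H}
H-1>(D+t_0)^2 .
\end{equation}
Suppose that $x=P\mu+h+q\in\mathcal B\cap\mathcal C$, and set $\mu'=\mu+h$. Then
$x-\mu'\in V_S$ and $\|x\|^2=\|\mu'\|^2-d^2+\|q\|^2$. Also $\|\mu'\|\leq2\lambda$,
because $t_0\leq t\leq u\leq\lambda$. The bound on $\|q\|$ gives
\begin{equation}\label{one}
\|x\|^2-2\log R\leq\|\mu'\|^2+2\log\gamma\leq\|\mu'\|^2-H .
\end{equation}
For every $\nu\in\mathcal N$ we have $\varphi_\nu(x)<2M'\eta\varphi_{P\mu}(x)$. Hence
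$-\|x-\nu\|^2<-H+d^2-\|q\|^2$, that is,
\[
\|x\|^2-\|x-\nu\|^2<\|\mu'\|^2-H .
\]
Fix $|I|\leq s$. Choose $\nu\in\mathcal N\cap L_I$ within distance $1$ of the projection
of $\Pi_Ix$ onto the ball of radius $2\lambda$. Then
\[
\|x\|^2-\|x-\nu\|^2=\|\Pi_Ix\|^2-\|\Pi_Ix-\nu\|^2
\geq\min\{\|\Pi_Ix\|,2\lambda\}^2-1 .
\]
Since $\|\mu'\|^2-(H-1)<(2\lambda)^2$, the last two displays imply
\begin{equation}\label{two}
Q_s(x)<\|\mu'\|^2-(H-1).
\end{equation}
By \eqref{one} and \eqref{two}, $D_R(\mu',S)^2\geq H-1$. But Lemma \ref{lem:shrink}
gives $D_R(\mu',S)\leq D+t_0$. This contradicts \eqref{H}.

\medskip\noindent\textbf{(Separation)} If $\mathcal C$ is empty, take $T=\mathbb R^m$.
Otherwise the separating hyperplane theorem gives $g\neq0$ with
\[
\ip g{x-P\mu}>t_0\|Pg\|+\varrho\|P^\perp g\|\qquad\text{for all }x\in\mathcal C .
\]
Let $T=\{x:\ip{Pg}{x-P\mu}\leq t_0\|Pg\|\}$. The first bound in \eqref{hide} is a
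Gaussian tail bound. On $T\cap\mathcal C$ we have
$\ip{P^\perp g}x>\varrho\|P^\perp g\|$. Under $\varphi_{P\mu}$, this event has
probability at most $e^{-\varrho^2/2}=1/(\eta R)$. This proves the second bound.

\medskip\noindent\textbf{(Applying FDR control)} Set
$f_0=\eta\varphi_{P\mu}\I_T$ and $f_1=(f-f_0)_+$. Then $f_0+f_1\geq f$, and
$\int(f_0+f_1)\leq1+1/R$ by \eqref{hide}. For $\omega\in\{0,1\}^R$, let $F_\omega$ be
the density proportional to
$\bigotimes_{k\leq R}f_{\omega_k}\otimes\bigotimes_{k>R}\varphi$, omitting any $\omega$ of
zero mass.

The ratio $f_0/\varphi$ depends only on $Px$. So Lemma \ref{lem:transfer}(ii) applies
to $F_\omega$, with $\cA$ consisting of the first $R$ groups minus the copies of $S$ in
the groups with $\omega_k=0$. Subsets of these copies are false. Apply \eqref{count} to
each $\omega$, multiply by $\prod_k\int f_{\omega_k}$, and sum over $\omega$. In the term
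for group $k$, that group has weight $f_0$, and each other group $l\leq R$ has weight
$f_0+f_1\geq f$. Therefore
\[
R\int\psi f_0\leq(1+1/R)^R\alpha R+o(1)\leq e\alpha R+o(1).
\]
Finally, apply \eqref{change} to $\psi\I_T$ with $\nu=P\mu$:
\[
\int\psi\varphi_\mu\leq\epsilon+\frac{e^{t_0d+d^2/2}}\eta\int\psi f_0
\leq(1+e)\epsilon+o(1).
\]
This proves \eqref{goal}.

\subsection{Parts (b) and (c)}

For (b), suppose first that $\Delta\leq u-t$. Some $\nu\in\mathcal N$ is an effect
supported outside $S$ with $\|\mu-\nu\|\leq\Delta+1$. It has prior mass at least
$1/(2M')$, so \eqref{count} gives $\int\psi\varphi_\nu\leq2M'\alpha+o(1)$. By
\eqref{tlarge}, $(\Delta+1+t_0)^2+2\log(2M')\leq u^2$. Now \eqref{change} gives
\eqref{goal}.

Suppose instead that $(d^2+2\log R)^{1/2}\leq u-t$. Replace the effect of one group
$k\leq R$ at a time by $P\mu$. Then \eqref{count} gives
$\int\psi\varphi_{P\mu}\leq\alpha R+o(1)$. Since $(d+t_0)^2+2\log R\leq u^2$, inequality
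\eqref{change} again gives \eqref{goal}.

For (c), let $R_0=\lceil R/2\rceil$. Modify the procedure to report nothing whenever it
would report more than $2R_0$ sets. With at most $R_0$ non-null groups, that event
forces $\mathrm{FDP}>1/2$, so it has probability at most $2\alpha$. The modified
procedure reports at most $2\alpha R_0$ false sets in expectation.

Give effect $\mu$ to a uniformly random set $\mathcal K$ of $R_0$ groups, and draw $k$
uniformly from $\mathcal K$. Given $\mathcal K\setminus\{k\}$, the index $k$ is uniform
over the remaining $K-R_0+1\geq K/2$ groups. If its effect is replaced by zero, the
modified procedure thus reports a set in it with probability at most $4\alpha R/K$.
Apply \eqref{change} with $\nu=0$, using $\|\mu\|+t_0\leq\tau_R$. With the effect
restored, the probability is at most $\epsilon/2+4\epsilon+o(1)\leq\delta$. For the
original procedure it is at most $\delta+2\alpha$. Some value of $\mathcal K$ then has
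the asserted property. \qed

\section{Proof of Theorem \ref{thm:knockoff}}\label{pr:knockoff}

Let $W_k$ be the statistic of the copy of $S$ in non-null group $k$. Define
\[
E_k^\pm=\bigl\{\pm W_k>0,\quad
1+\#\{\text{other blocks with }W\leq-|W_k|\}\leq2s\alpha R\bigr\}.
\]
Both methods report disjoint blocks and have FDR at most $\alpha$. At most $sR$ of the
reported blocks are true. So the number $\widehat N$ of selections exceeds $2sR$ with
probability at most $2\alpha$.

Both methods select a block only if $W\geq T$ for a threshold $T>0$ with
$1+\#\{W\leq-T\}\leq\alpha\widehat N$. For knockoff+ this is the definition. For KeLP
with $h$ hypotheses in total, a selected block has $e$-value at least
$h/(\alpha\widehat N)$ and at most $h/(1+\#\{W\leq-T\})$ \citep{Gablenz2025}. Hence
selection with $\widehat N\leq2sR$ implies $E_k^+$.

At most $2s\alpha R$ of the events $E_k^-$ occur together, as is seen by considering the
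one with the smallest $|W_k|$. If the effect of group $k$ is replaced by $P\mu$, its copy
of $S$ is null, and the flip-sign property makes $E_k^+$ and $E_k^-$ equally likely.
Lemma \ref{lem:transfer}(i) and two applications of the Neyman--Pearson lemma, each for a
Gaussian shift of length $d$, give
\[
\Pr(E_k^+)\leq\Phi\bigl[2d+\Phi^{-1}\{\Pr(E_k^-)\}\bigr]+o(1).
\]
The map $x\mapsto\Phi\{2d+\Phi^{-1}(x)\}$ is increasing and concave. Averaging over $k$
completes the proof. \qed

\section{Proof of Theorem \ref{thm:DD}}\label{pr:DD}

Let $z'_i=\ip{x_i}{P\mu}$. For $i\notin S$ we have $z'_i=\vartheta C_{ij}$. Since $P\mu$ is
a combination of the $x_i$ with $i\notin S$, we have $(\Omega z')_S=0$.

For $a>0$, let $z^a$ agree with $z'$ outside $S$ and solve $(\Omega z^a)_S+az^a_S=0$. If
$|z^a_i|$ were maximal and positive at some $i\in S$, then
\[
(\Omega_{ii}+a)|z_i^a|\leq\sum_{l\neq i}|\Omega_{il}||z_l^a|\leq\Omega_{ii}|z_i^a|,
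\]
which is impossible. Letting $a\to0$ shows that $\max_i|z'_i|=\vartheta\rho$.

Hence $Q_1(P\mu)=\|\mu\|^2-\Delta^2$. Taking $\mu+w=P\mu$ in \eqref{D} gives
$D_R\geq\overline D_R$, and \eqref{sandwich} gives equality. Moreover,
\[
d^2=\|\mu\|^2-\ip\mu{P\mu}=\vartheta^2-\vartheta z'_j\geq\vartheta^2(1-\rho)\geq\Delta^2/2 .
\]
Finally, if $R\geq\alpha^{-1/2}$ and $\Delta\geq u+2t$, then
$d^2+2\log R\geq(\Delta^2+u^2)/2\geq(u+t)^2$. \qed

\end{document}
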